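# Dyadic Regression with Strategic Sample Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-period dyadic regression whose outcomes are observed only on the links of an equilibrium network. Each link may depend on the others, and the equilibrium may be chosen by any rule, including one that sees all the shocks. We assume i.i.d. dyad-level shocks with an unknown smooth distribution, and smooth externalities spread over at least $k$ third parties. Link probabilities are bounded away from zero and one and lie in a known class of small Gaussian width. One such class covers degree, common-partner and other subgraph externalities together with latent factors, so the game need not be specified. We propose a two-step estimator and a conservative finite-sample confidence set. Under a rank and smoothness condition on the realized link probabilities, both have precision $\sqrt{\log k/k}$. This is $\sqrt{\log n/n}$ for subgraph externalities in a dense network of $n$ nodes, and the condition can hold with no excluded regressor. For $k$ at least a constant multiple of $\log n$, we construct a fully known game in which no estimator has worst-case error of smaller order than $k^{-1/2}$.

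**Keywords:** Dyadic Data, Sample Selection, Strategic Network Formation, Multiple Equilibria, Minimax Rates.

## 1. Introduction

A pairwise outcome, such as a trade flow or a fare on an airline route, is recorded only if the pair forms a link. The shocks that create the link usually affect the outcome too, so regression on observed links suffers from the bias described by Heckman (1979). In many applications, links also depend on one another. Exporters reach new markets through existing contacts (Chaney, 2014), and the value of a route depends on the other routes at its endpoints. The sample is then an equilibrium of a game.

Can selection bias be removed from such a sample? Helpman et al. (2008) correct for selection one pair at a time. Sakamoto (2024) extends the panel estimator of Kyriazidou (1997) to dyadic data with node-level shocks, and rules out externalities by assumption. Dropping that assumption raises three difficulties. The link probability, which serves as the control variable, becomes a function of every shock in the network. There can be exponentially many equilibria, and choosing among them is a second round of selection on unobservables. Finally, a researcher who cares about the outcome equation rarely knows which externalities are present.

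This paper has two objectives. The first is to estimate the outcome equation without specifying the game or the equilibrium selection rule. The second is to determine how accurately this can be done.

Our model has two periods, with pair effects and node-by-period effects in the outcome equation. Link probabilities depend smoothly on node-level states and on network statistics that average over at least $k$ third parties. The node-level terms in both equations may be arbitrary bounded functions of all shocks, as equilibrium prices would be. Dyad-level shocks are i.i.d. with an unknown smooth distribution and sub-Gaussian outcome errors. Link probabilities stay away from zero and one, and the researcher knows a class of small Gaussian width that contains them. We exhibit a single class that serves for all subgraph externalities of bounded order at once.

Our main result, Theorem 1, shows that a bandwidth-free estimator has error $O(\sqrt{\log k/k})$ under every selection rule, provided that the realized link probabilities satisfy a rank and smoothness condition. The associated confidence set is valid whether or not that condition holds. Proposition 2 verifies the condition in a design where the two equations have the same regressors. There, a non-additive change in the externality takes the place of an exclusion restriction.

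Theorem 2 shows that the rate is optimal up to $\sqrt{\log k}$ when $k\ge C\log n$. The lower bound holds although the game and the shock distribution are known and the two equations have independent errors. With unrestricted equilibrium selection, the effective sample size in the worst case is therefore $k$ rather than the number of dyads. Not knowing the game costs at most a further factor $\sqrt{\log k}$.

This paper builds on semiparametric selection corrections (Ahn and Powell, 1993; Das et al., 2003) and is closest to Sakamoto (2024). The two models are not nested. His allows outcome errors to depend non-additively on node shocks, identifies coefficients on node-additive regressors, and delivers a normal limit. We obtain none of these. Ciliberto et al. (2021) treat selection through an entry game, using moment inequalities from many small markets. Johnsson and Moon (2021), Auerbach (2022) and Zeleneev (2026) control for latent node characteristics, but not for selection on dyad-level outcome shocks. To our knowledge, no earlier work gives a consistent selection correction from a single strategically formed network with unrestricted equilibrium selection.

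This paper also relates to the econometrics of large games. Menzel (2016) allows arbitrary selection when payoffs depend on a finite-dimensional aggregate. Leung and Moon (2019) and Menzel (2021) prove central limit theorems for networks under restrictions on selection. Gao et al. (2026) and Gao and Li (2026) study the payoff parameters of a specified game without such restrictions. None of these papers has a selected outcome equation.

Our proof uses a weighted count of equilibria; Herings et al. (2026) count stable networks in a different random-utility model. We reveal nodes in random order, a device from Radhakrishnan (1997). The view that diffuse interactions have low complexity comes from Chatterjee and Dembo (2016) and Eldan (2018). The estimator combines an orthogonal moment (Newey, 1994), a minimax criterion (Dikkala et al., 2020) and the max-norm ball (Srebro and Shraibman, 2005). The lower bound uses the random-set description of incomplete models (Artstein, 1983; Galichon and Henry, 2011).

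## 2. Model

### 2.1. Setup

There are $n$ nodes and a known set $\mathcal E$ of $N$ unordered pairs that can form a link. The leading case is the complete graph. For $e=ij\in\mathcal E$ and $t=1,2$,

$$Y^*_{et}=W_{et}'\beta+\psi_e+A_{it}+A_{jt}+\epsilon_{et},\tag{2.1}$$

$$d_{et}=\mathbf 1\{\eta_{et}\le p_{et}\},\qquad p_e=(p_{e1},p_{e2})=G_e\big(S_e(D),B_i,B_j\big).\tag{2.2}$$

Here $d_e=(d_{e1},d_{e2})$, $D=(d_e)_{e\in\mathcal E}$, $S_e(D)\in\mathbb R^m$ is a vector of network statistics, and $B_i\in[-1,1]^m$ is a node-level state. We observe $D$, the regressors $W_{et}$, link covariates $R_e$ that may include them, and $Y_{et}=Y^*_{et}$ when $d_{et}=1$. The functions $G_e$ and $S_e$ are unknown.

The covariates, $G_e$ and $S_e$ are non-random. Equivalently, we condition on all characteristics, observed or latent, that are independent of the dyad-level shocks. In contrast, $\psi_e$, $A_{it}$ and $B_i$ may depend on all shocks in any way. We call $(D,B)$ an *equilibrium* if (2.2) holds for every $e$ and $t$. The data come from some equilibrium, and nothing is assumed about which one.

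Write $\Delta x_e=x_{e1}-x_{e2}$ and $\alpha_i=A_{i1}-A_{i2}$. Let $|\cdot|$ be the Euclidean norm, and fix a known bound $L\ge1$.

**Assumption 1.**

1. The vectors $(\epsilon_{e1},\epsilon_{e2},\eta_{e1},\eta_{e2})$ are i.i.d. across $e$. Each $\eta_{et}$ is uniform on $[0,1]$, and $E\exp((\Delta\epsilon_e)^2/L)\le2$.
2. $|W_{et}|$, $|R_e|$, $|\beta|$ and $|\alpha_i|$ are at most $L$.

Uniformity is a normalization, and we call $p_{et}$ the link probability. The four shocks of a dyad may be dependent and need not be exchangeable over time.

**Assumption 2.** There are an integer $r\ge1$ and a number $k$, with $r+2\le k\le n$ and $N\ge nk/L$, such that for each $e$

$$S_e(D)=\sum_H w_e(H)\,\phi_{e,H}(D),$$

where:

1. $w_e$ is a probability distribution on sets $H$ of at most $r$ nodes outside $e$;
2. $|\phi_{e,H}|\le1$, and $\phi_{e,H}(D)$ depends only on dyads with an endpoint in $H$;
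3. $\sum_{H\supseteq J}w_e(H)\le k^{-|J|}$ for every nonempty set $J$ of nodes.

Part (3) says that no small group of third parties has much influence on a given pair. Their total influence can be strong enough to generate many equilibria.

On the complete graph, a *subgraph density* is the fraction of ordered $r$-tuples of other nodes that form a given pattern of links among themselves and with $i$ and $j$. The pattern may involve both periods. Normalized degrees and numbers of common partners are examples. Taking $H$ uniform shows that subgraph densities satisfy parts (1)–(3) with $k=(n-2)/r$, after scaling the vector $S_e$. A leading case of (2.2) is pairwise stability with transfers and

$$p_{et}=F_t\big(R_e'\gamma_t+B_{it}+B_{jt}+\zeta_i'\zeta_j+\delta_t'S_e(D)\big).\tag{2.3}$$

Here $B_{it}$ is a coordinate of $B_i$, the $\zeta_i$ are bounded latent vectors of any dimension, and $F_t$ is unknown.

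### 2.2. Identification

Let $\mathbb I=[\iota,1-\iota]^2$ for a known $\iota\in(0,1/2)$. For a non-random $p\in\mathbb I$, define

$$q(p)=\Pr(\eta_{e1}\le p_1,\eta_{e2}\le p_2),\qquad \Lambda(p)=E[\Delta\epsilon_e\mid\eta_{e1}\le p_1,\eta_{e2}\le p_2].$$

If $p_e$ and $\alpha$ were non-random, we would have

$$E[\Delta Y_e\mid d_{e1}d_{e2}=1]=\Delta W_e'\beta+\alpha_i+\alpha_j+\Lambda(p_e).\tag{2.4}$$

In equilibrium (2.4) is false in general. We will show that its weighted averages across dyads remain true up to an error of order

$$\tau=\sqrt{\log k/k}.$$

To recover $\beta$ from these averages, we need weights that detect $\Delta W$ and ignore the other terms.

For arrays indexed by $\mathcal E$, let $\langle x,y\rangle=N^{-1}\sum_ex_ey_e$ and $\|x\|^2=\langle x,x\rangle$. Products and functions of arrays are taken entrywise. Write $q$ for the array $q(p_e)$, and $a^+_{ij}=a_i+a_j$ for $a\in\mathbb R^n$.

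Call a function *$L$-smooth* if its derivative is bounded by $L$ and is $L$-Lipschitz. Let $\mathcal H$ be the set of $L$-smooth functions $\mathbb I\to[-L,L]$, and $\mathcal L$ the set of $2L$-Lipschitz functions $\mathbb I\to[-2L,2L]$. The instruments are

$$\Omega(p)=\big\{\Delta W'c+a^++g(p)+z\,\tilde g(p):\ |c|\le2L,\ |a|_\infty\le2L,\ g,\tilde g\in\mathcal L,\ z\in\mathcal Z\big\},$$

where $\mathcal Z$ is a non-random set of additional arrays chosen by the researcher, possibly $\{0\}$.

**Definition.** The array $p$ is *$\rho$-regular* if, for every unit vector $c$, some $\omega\in\Omega(p)$ satisfies

$$\langle\omega,q\,\Delta W'c\rangle\ge\rho,\qquad \big|\langle\omega,q\,(a^++\lambda(p))\rangle\big|\le\tau\quad\text{for all }|a|_\infty\le L,\ \lambda\in\mathcal H.\tag{2.5}$$

This is the counterpart of the conditions in Robinson (1988). The natural $\omega$ is the residual from a $q$-weighted regression of $\Delta W'c$ on node effects and functions of $p$. It must be non-degenerate, and the fitted function must be Lipschitz. The researcher does not need to know $\omega$.

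### 2.3. Estimation

Let $\mathcal P\subset[\iota,1-\iota]^{\mathcal E}$ be a non-random closed set of candidate arrays. The first step minimizes

$$\|d_1-\tilde p_1\|^2+\|d_2-\tilde p_2\|^2+\|d_1d_2-\tilde q(\tilde p)\|^2\tag{2.6}$$

over $\tilde p_1,\tilde p_2\in\mathcal P$ and $\tilde q\in\mathcal H$, where $d_t$ is the period-$t$ array. Denote the fitted values by $\hat p_e$ and $\hat q_e$.

For the second step, let $\Theta=\{|b|\le L\}\times[-L,L]^n\times\mathcal H$. For $\theta=(b,a,\lambda)\in\Theta$, define

$$\hat\nu_e(\theta)=d_{e1}d_{e2}\big(\Delta Y_e-\Delta W_e'b-a_i-a_j-\lambda(\hat p_e)\big)-\hat q_e\nabla\lambda(\hat p_e)'(d_e-\hat p_e),$$

$$Q(\theta)=\sup_{\omega\in\Omega(\hat p)}|\langle\omega,\hat\nu(\theta)\rangle|.$$

The estimator $\hat\beta$ is the first component of a minimizer of $Q$ over $\Theta$. The last term of $\hat\nu_e$ removes the first-order effect of the error in $\hat p$. The second step is a convex problem. The first generally is not, and we make no claim about its computational cost.

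## 3. Asymptotic Analysis

### 3.1. Regularity Conditions

**Assumption 3.**

1. Each $G_e$ is an $L$-smooth map from $\mathbb R^m\times[-1,1]^{2m}$ into $\mathbb I$.
2. The functions $q$ and $\Lambda$ belong to $\mathcal H$. For each $p\in\mathbb I$, all four values of $(\mathbf 1\{\eta_{e1}\le p_1\},\mathbf 1\{\eta_{e2}\le p_2\})$ have probability at least $1/L$.

Since $|S_e|\le1$, a linear index such as (2.3) can be smoothly truncated outside the unit ball without changing the model.

The Gaussian width of $\mathcal T\subset\mathbb R^{\mathcal E}$ is $\mathsf w(\mathcal T)=E\sup_{x\in\mathcal T}\sum_e\mathsf g_ex_e$, with i.i.d. standard normal $\mathsf g_e$. Call $\mathcal T$ *simple* if its entries are bounded by a constant and $\mathsf w(\mathcal T)$ is at most a constant times $N/\sqrt k$.

**Assumption 4.** The sets $\mathcal P$ and $\mathcal Z$ are simple, and the realized arrays $p_1,p_2$ belong to $\mathcal P$.

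Below, $C,C_0,C_1,c_0,c_1$ are positive constants, and $C$ may change between occurrences. They depend only on $L,r,m$, the covariate dimensions, and the constants defining the sets involved. They never depend on $n$, $k$, $\mathcal E$ or the selection rule.

Assumption 4 does not require knowing the game. Let $\mathcal M_C$ be the set of arrays $M_{ij}=x_i'y_j$, $i<j$, where $x_i,y_j$ are vectors of any dimension with $|x_i|^2,|y_j|^2\le C$.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold. For every constant $C_1$, the set*

$$\mathcal P_0=\big\{F(R'\gamma+M):\ |\gamma|\le C_1,\ M\in\mathcal M_{C_1},\ F:\mathbb R\to[\iota,1-\iota]\text{ is }C_1\text{-Lipschitz}\big\}$$

*is simple. Suppose also that $\mathcal E$ is complete and that $p_e\in\mathbb I$ has the form (2.3), with subgraph densities as statistics, bounded $\gamma_t,\delta_t,\zeta_i$, and Lipschitz $F_t$. Then, for $C_1$ large enough, $p_1,p_2\in\mathcal P_0$ for every $(D,B)$.*

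The set $\mathcal P_0$ makes no reference to any network statistic.

### 3.2. Convergence Rate

Define the confidence set $CS=\{b:\ Q(b,a,\lambda)\le C_0\tau\text{ for some }(b,a,\lambda)\in\Theta\}$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold. There are constants $C_0$ and $C$ such that, under every equilibrium selection rule, the following hold for all $\rho>0$ on an event of probability at least $1-Ce^{-n}$.*

1. *Both $\beta$ and $\hat\beta$ belong to $CS$.*
2. *If the realized $p$ is $\rho$-regular, then*
$$\sup_{b\in CS}|b-\beta|\le\frac C\rho\sqrt{\frac{\log k}{k}}.$$
3. *If $\|\Delta W'c+a^++\lambda(p)\|\ge\rho|c|-\sqrt\tau$ for all $(c,a,\lambda)\in2\Theta$, then $\sup_{b\in CS}|b-\beta|\le C\sqrt\tau/\rho$.*

For subgraph externalities on the complete graph, part (2) gives the rate $\sqrt{\log n/n}$. Up to the logarithm, this is the rate that Sakamoto (2024) obtains in his non-degenerate case without externalities. His first step must converge faster than his estimator of $\beta$. Ours is only shown to have error $O(\sqrt\tau)$, and that suffices. Part (3) gives a slower rate under a rank condition alone.

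The constant $C_0$ comes from concentration inequalities and is conservative. Parts (1) and (2) establish the length attainable by a uniformly valid confidence set, rather than a practical critical value.

The proof avoids conditioning on the selected equilibrium. For a *fixed* network, the event that it is an equilibrium factors across dyads, and on that event the usual selection formula is exact. We therefore sum over all networks. There are $4^N$ of them, but Lemma 2 in the Appendix shows that their total weight is only $\exp(CN\tau^2)$.

### 3.3. Lower Bound

**Theorem 2.** *There are absolute constants $\mu,c_0,C,L>0$ with the following property. Let $k\ge C$ be even, and let $\mathcal E$ be a disjoint union of complete graphs on $3k$ nodes each. There are a known game, a known scalar regressor and a known shock distribution that satisfy Assumptions 1–4, with $\mathcal P=\mathcal P_0$, $\mathcal Z=\{0\}$, $A=B=0$ and $\epsilon$ independent of $\eta$, for which the following holds. For every estimator $\tilde\beta$, there are $\beta\in\{0,\mu/\sqrt k\}$, non-random pair effects $\psi$ and a randomized selection rule under which*

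$$\Pr\Big(|\tilde\beta-\beta|\ge\frac{\mu}{2\sqrt k}\ \text{ and }\ p\text{ is }\tfrac1{24}\text{-regular}\Big)\ge\frac12-Cne^{-c_0k}.$$

*With another known shock distribution, in which $\epsilon$ is a function of $\eta$, the same bound holds for rules that use only the link shocks $\eta$ and independent randomization.*

Thus part (2) of Theorem 1 is minimax optimal up to $\sqrt{\log k}$ once $k$ exceeds a large multiple of $\log n$. Taking $n=3k$ gives the complete graph and the bound $n^{-1/2}$. In the example with independent errors, least squares would have error $O_p(1/n)$ if selection ignored $\epsilon$. The entire loss is caused by equilibrium selection.

### 3.4. Exclusion Restriction

We now verify regularity in a design with no excluded regressor. Let $x^\perp$ be the residual from projecting an array $x$ on $\{a^+:a\in\mathbb R^n\}$.

**Proposition 2.** *Let $\mathcal E$ be complete and $W_{et}=(V_{et},X_{et}')'$. Let $X$ be non-random, and let the $V_{et}$ be i.i.d. uniform on $[-1,1]$. Suppose that Assumptions 1–3 hold conditionally on $V$ and that*

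$$p_{et}=F(V_{et}+X_{et}'\gamma+M_{et}).$$

*Here $|\gamma|\le L$, the arrays $M_1,M_2\in\mathcal M_L$ may depend on $V$ and on the equilibrium, $|X_{et}'\gamma+M_{et}|\le1/2$, and $F:[-3/2,3/2]\to[\iota,1-\iota]$ has derivative in $[1/L,L]$.*

*Take the simple set $\mathcal Z=\{\Delta X'c+M:|c|\le1,M\in\mathcal M_1\}$. Let $\sigma^2$ be the smallest eigenvalue of the Gram matrix, under $\langle\cdot,\cdot\rangle$, of $(\Delta M)^\perp$ and the components of $(\Delta X)^\perp$. Then, with probability at least $1-e^{-n}$, $p$ is $(c_0\sigma^2-\tau)$-regular.*

Suppose that $W$ is scalar and that $M_t$ is node effects plus a fixed nonzero multiple of the share of common partners. Then $\sigma^2$ is bounded away from zero whenever the observed change in that share stays away from the additive arrays. The externality then supplies the identifying variation, although the estimator never uses its form. This argument relies on the externality entering (2.1) only through the fixed effects.

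## 4. Extension

### 4.1. Pair-specific Error Distributions

Kyriazidou (1997) and Sakamoto (2024) allow the error distribution to vary across observations, and assume exchangeability over time instead. Their matching idea survives strategic interaction if we match on estimated link probabilities.

Let $\hat p$ minimize the first two terms of (2.6). Set $h=\tau^{1/4}$ and $K_e=(1-|\Delta\hat p_e|/h)_+$. Let $(\check\beta,\check a)$ minimize

$$\sum_eK_ed_{e1}d_{e2}(\Delta Y_e-\Delta W_e'b-a_i-a_j)^2$$

over $|b|\le L$ and $|a|_\infty\le L$.

**Proposition 3.** *Suppose that Assumptions 1–4 hold, except that the independent shock vectors may have different distributions, each satisfying the stated bounds. Suppose that each distribution is invariant under exchanging the periods. Then, under every selection rule and with probability at least $1-Ce^{-n}$, the following holds for all $\rho\in(0,1]$. If*

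$$\langle K,1\rangle\le h/\rho\quad\text{and}\quad\langle Kd_1d_2,(\Delta W'c+a^+)^2\rangle\ge\rho h|c|^2\ \text{ for all }c,a,$$

*then $|\check\beta-\beta|\le C\tau^{1/4}/\rho$.*

Both conditions can be checked in the sample. We do not claim that this rate is optimal.

### 4.2. Sparsity

Theorem 1 does not require $k$ to grow at any particular rate. If all degrees in $\mathcal E$ are of order $k$, normalized degrees and numbers of common partners satisfy Assumption 2, with any leftover weight placed on $H=\emptyset$. They also belong to $\mathcal M_C$. Under regularity with $\rho$ bounded away from zero, the estimator is then consistent however slowly $k$ diverges. This requires $\mathcal E$ to be known. It does not cover sparsity caused by vanishing link probabilities.

## 5. Conclusion

When externalities are smooth and spread over $k$ third parties, selection into an equilibrium network can be corrected without specifying the game or restricting equilibrium selection. Under Assumptions 1–4 and regularity, the error is $O(\sqrt{\log k/k})$. For $k\ge C\log n$, knowing the game cannot reduce the worst-case error below order $k^{-1/2}$. Two questions remain open: whether the logarithm can be removed, and which restrictions on selection restore a normal limit at the dyad-level rate.

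## Appendix A. Proofs

Besides standard concentration inequalities, we use five published results. Expectations of suprema are outer expectations where necessary.

- **(T1)** (Talagrand, 2014, Theorem 2.4.1.) For a bounded Euclidean set $\mathcal T$, there are maps $\Pi_j:\mathcal T\to\mathcal T$, $j\ge0$, each taking at most $2^{2^j}$ values, with $\sup_x\sum_j2^{j/2}|x-\Pi_jx|\le C\mathsf w(\mathcal T)$. Consequently, a centered process on $\mathcal T$ whose increments are sub-Gaussian with parameter $|x-x'|$ has expected supremum at most $C\mathsf w(\mathcal T)$ (Vershynin, 2018, Section 8.6).
- **(T2)** (Sudakov–Fernique; Vershynin, 2018, Section 7.2.) If one centered Gaussian process has smaller mean squared increments than another, it has the smaller expected supremum.
- **(T3)** (Grothendieck; Vershynin, 2018, Section 3.5.) For real $u_{ij}$ and vectors $x_i,y_j$ of norm at most one, $\sum u_{ij}x_i'y_j\le2\max_{s,s'\in\{\pm1\}^n}\sum u_{ij}s_is'_j$.
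- **(T4)** (van der Vaart and Wellner, 1996, Theorem 2.7.1.) A uniformly bounded, uniformly Lipschitz class on a bounded box of dimension at most two has a sup-norm $\delta$-net with at most $\exp(C\delta^{-2})$ elements, for $\delta\le1$.
- **(T5)** (Strassen, 1965, Theorem 11.) Let $P_0,P_1$ be laws on a Polish space and $\sim$ a closed relation. If $P_0(U)\le P_1\{y:x\sim y\text{ for some }x\in U\}+\delta$ for all open $U$, then some coupling has $x\sim y$ with probability at least $1-\delta$.

### Proof of Theorem 1

We use three lemmas, proved at the end.

**Lemma 1.** *Suppose that $k\le n$ and $N\ge nk/L$.*

1. *The sets $\mathcal M_C$, $\{a^+:|a|_\infty\le C\}$ and $\{X'c:|c|\le C\}$ are simple, for any bounded non-random $X_e$ of fixed dimension.*
2. *If $\mathcal T_1,\dots,\mathcal T_l$ are simple, $l$ is fixed, and $\Phi$ is bounded and Lipschitz on a box containing their entries, then $\{\Phi(x_1,\dots,x_l):x_s\in\mathcal T_s\}$ is simple. In particular, sums and products of simple sets are simple.*
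3. *For $l\le2$, the union of these sets over all $C$-Lipschitz $\Phi$ bounded by $C$ is simple.*

**Lemma 2.** *Suppose that Assumption 2 holds. Let $f_e(o,s)>0$, for $o\in\{0,1\}^2$ and $s\in\mathbb R^m$, satisfy $\sum_of_e(o,s)\le1$. If each $\log f_e(o,\cdot)$ is $L_e$-smooth, then*

$$\sum_D\prod_ef_e\big(d_e,S_e(D)\big)\le\exp\Big(4r\tau^2\sum_eL_e\Big).$$

At any equilibrium, define four arrays of residuals:

$$v^{(1)}=d_1-p_1,\quad v^{(2)}=d_2-p_2,\quad v^{(3)}=d_1d_2-q,\quad v^{(4)}=d_1d_2\big(\Delta\epsilon-\Lambda(p)\big).$$

**Lemma 3.** *Suppose that Assumptions 1–3 hold, and let $\mathcal T$ be a non-random simple set. With probability at least $1-Ce^{-n}$,*

$$|\langle x,v^{(l)}\rangle|\le C\tau\quad\text{for all }x\in\mathcal T,\text{ all }l\le4\text{ and all equilibria }(D,B).$$

*This remains true for independent, non-identically distributed shocks, with $q_e,\Lambda_e$ in place of $q,\Lambda$.*

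By Lemma 1, the union of $\Omega(\tilde p)$ over $\tilde p\in\mathcal P^2$ is simple. So are the sets of arrays $\lambda(\tilde p)$ and $\partial_t\lambda(\tilde p)$ with $\lambda\in\mathcal H$ and $\tilde p\in\mathcal P^2$. Each array that multiplies a residual below is built by sums and products from these sets, $\mathcal P$, and the sets in Lemma 1(1). It therefore lies in one of finitely many non-random simple sets. We work on the event of Lemma 3 for those sets.

*Step 1: First-step error.* The realized $p$ and the true function $q$ are feasible in (2.6). Comparing the two values of the objective gives

$$\sum_t\|\hat p_t-p_t\|^2+\|\hat q-q\|^2\le2\sum_t\langle\hat p_t-p_t,v^{(t)}\rangle+2\langle\hat q-q,v^{(3)}\rangle\le C\tau.\tag{A.1}$$

*Step 2: Expansion of the moments.* For $\theta=(b,a,\lambda)\in\Theta$, put

$$u_\theta=\Delta W'(\beta-b)+(\alpha-a)^++\Lambda(p)-\lambda(p).$$

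Substituting (2.1) gives the identity

$$\begin{aligned}\hat\nu(\theta)={}&q\,u_\theta+v^{(4)}+v^{(3)}\big(u_\theta+\lambda(p)-\lambda(\hat p)\big)-\hat q\sum_t\partial_t\lambda(\hat p)\,v^{(t)}\\&+q\big(\lambda(p)-\lambda(\hat p)-\nabla\lambda(\hat p)'(p-\hat p)\big)+(q-\hat q)\nabla\lambda(\hat p)'(p-\hat p).\end{aligned}$$

Take the inner product with $\omega\in\Omega(\hat p)$. Lemma 3 bounds each term containing a residual by $C\tau$. The second line is at most $C(|p_e-\hat p_e|^2+|q_e-\hat q_e|^2)$ in absolute value at dyad $e$, and $\omega$ is bounded. Hence (A.1) yields a constant $C_0$ such that

$$|\langle\omega,\hat\nu(\theta)\rangle-\langle\omega,q\,u_\theta\rangle|\le C_0\tau\quad\text{for all }\theta\in\Theta,\ \omega\in\Omega(\hat p).\tag{A.2}$$

At $\theta=(\beta,\alpha,\Lambda)$ we have $u_\theta=0$, so $Q(\theta)\le C_0\tau$. This proves part (1).

*Step 3: Conclusion.* Take any $\theta\in\Theta$ with $Q(\theta)\le C_0\tau$. For $\omega\in\Omega(p)$, let $\hat\omega\in\Omega(\hat p)$ have the same coefficients and functions. By (A.1), $\|\omega-\hat\omega\|\le C\sqrt\tau$. Then (A.2) and the Cauchy–Schwarz inequality give

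$$|\langle\omega,q\,u_\theta\rangle|\le2C_0\tau+C\sqrt\tau\,\|u_\theta\|\quad\text{for all }\omega\in\Omega(p).\tag{A.3}$$

The array $u_\theta$ itself belongs to $\Omega(p)$, and $q\ge1/L$. Taking $\omega=u_\theta$ therefore gives $\|u_\theta\|\le C\sqrt\tau$, which proves part (3).

The right side of (A.3) is now at most $C\tau$. If $b\ne\beta$, take the instrument in (2.5) for $c=(\beta-b)/|\beta-b|$. Applying the second condition in (2.5) to both $(\alpha,\Lambda)$ and $(a,\lambda)$,

$$\rho|\beta-b|-2\tau\le\langle\omega,q\,u_\theta\rangle\le C\tau.$$

This proves part (2). ∎

### Proof of Theorem 2

*Step 1: The game.* Split each clique into sets $I,J,J'$ of size $k$, labeling the nodes of $I$ first. Fix a smooth nondecreasing $f$ that equals $1/4$ on $(-\infty,1/3]$ and $3/4$ on $[2/3,\infty)$. For $i\in I$ and $j\in J\cup J'$, let

$$S_{ij}(D)=\frac1k\sum_{l\in J\setminus\{j\}}d_{il1},\qquad p_{ij}=\big(f(S_{ij}),\,1-f(S_{ij})\big).$$

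All other dyads have $p_e=(1/2,1/2)$.

Choose signs $s_i$ that sum to zero on $I$ and on $J'$. Set $W_{ij1}=s_is_j$ on $I\times J'$, and set all other values of $W$ to zero. Let $\eta_{e1},\eta_{e2}$ be independent uniforms, let $\epsilon_{e1}$ be an independent standard normal, and let $\epsilon_{e2}=0$.

Assumptions 1–3 hold with $r=m=1$, $\iota=1/4$, $q(p)=p_1p_2$ and $\Lambda=0$. For Assumption 4, note that $p_{ijt}-1/2$ is a bounded function of $i$ times a bounded function of $j$, plus an array with entries at most $C/k$. The latter array lies in $\mathcal M_C$: take its rows as the $x_i$ and coordinate vectors as the $y_j$. Thus $p_t\in\mathcal P_0$.

The game separates across $i\in I$. The period-1 links from $i$ to $J$ solve a monotone system, which always has a solution, and they determine the other links from $i$ to $J\cup J'$. By Hoeffding's inequality, with probability at least $1-2e^{-c_0k}$ there are both

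- a *high* solution, with $p_{ij}=(3/4,1/4)$ for all $j\in J\cup J'$, and
- a *low* solution, with $p_{ij}=(1/4,3/4)$ for all $j\in J\cup J'$.

This event involves only shocks on $\{i\}\times J$. When it fails, our rules select the least solution.

If every $i$ is high or low, then $p$ is $1/24$-regular. Indeed, take $\omega=\pm\Delta W$. On $I\times J'$ we have $q=3/16$, and $p_{ij}$ depends only on $i$. The second inner product in (2.5) vanishes because the signs are balanced. The first is at least $(3/16)(2/9)=1/24$.

*Step 2: Two records for each node.* Fix $i\in I$. For $e=ij$ with $j\in J'$, let $x_j=\Delta W_e\Delta Y_e^*\sim N(\beta,1)$. Define

$$\mathsf X_j=\big(\mathbf 1\{\eta_{e1}\le\tfrac34\},\mathbf 1\{\eta_{e2}\le\tfrac14\}\big),\qquad\mathsf X_j'=\big(\mathbf 1\{\eta_{e2}\le\tfrac34\},\mathbf 1\{\eta_{e1}\le\tfrac14\}\big),$$

and append $x_j$ to either record when both of its indicators equal one. The vector $\mathsf X=(\mathsf X_j)_{j\in J'}$ records the links and differenced outcomes in the high solution. The vector $\mathsf X'$ does the same for the low solution, listing the two link indicators in reverse order.

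The pair $(\mathsf X,\mathsf X')$ is exchangeable. Let $P_0$ and $P_1$ be its laws under $\beta=0$ and $\beta=b:=\mu/\sqrt k$.

**Lemma 4.** *For a sufficiently small absolute constant $\mu$ and every Borel set $E$,*

$$P_0(\mathsf X\in E\text{ and }\mathsf X'\in E)\le P_1(\mathsf X\in E\text{ or }\mathsf X'\in E)+2e^{-k/2}.$$

*Step 3: The selection rules.* Say that two pairs of records are related if they have a member in common. This relation is closed. For an open set $U$ of pairs, apply Lemma 4 to the union $E$ of its two projections. This verifies the hypothesis of (T5). So $P_0$ and $P_1$ have a coupling in which the two pairs share a member with probability at least $1-2e^{-k/2}$.

When they do, reorder the pairs so that a common member comes first in both. Then toss one fair coin, and reverse both pairs if it shows tails. By exchangeability, the resulting pairs still have laws $P_0$ and $P_1$. Select the high solution on heads and the low solution on tails. With probability at least $1-2e^{-k/2}$, the same solution and the same record are selected under both values of $\beta$.

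Under each $\beta$, the conditional law of the coin given $(\mathsf X,\mathsf X')$ defines a randomized selection rule. Complete the coupling by drawing the underlying shocks from their conditional law given $(\mathsf X,\mathsf X')$. Do this independently for each $i$, and use common shocks on all remaining dyads. With probability at least $1-Cne^{-c_0k}$, the array $p$ is $1/24$-regular, and the two samples have the same network and the same differenced outcomes.

*Step 4: Outcome levels.* Draw the $\psi_e$ i.i.d. $N(0,\varsigma^2)$, independently of everything else. On the event in Step 3, the samples can differ only at dyads observed in period 1 alone. There the outcome is $\psi_e$ plus a shift that does not involve $\psi$.

Given the shifts, the total variation distance between the two samples tends to zero as $\varsigma\to\infty$. By dominated convergence, for large $\varsigma$ the two laws of the full data are within $Cne^{-c_0k}$. Any estimator therefore errs by at least $b/2$ with probability at least $1/2-Cne^{-c_0k}$ under one of them. Intersecting with the regularity event and fixing a suitable value of $\psi$ proves the first claim.

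For the second claim, let $\Phi_0$ be the standard normal distribution function, and set

$$\epsilon_{e1}=\begin{cases}\Phi_0^{-1}(4\eta_{e1})&\text{if }\eta_{e1}\le1/4,\\ \Phi_0^{-1}(4\eta_{e2})&\text{if }\eta_{e2}\le1/4<\eta_{e1},\\0&\text{otherwise.}\end{cases}$$

Given $(\max\{\eta_{e1},1/4\},\max\{\eta_{e2},1/4\})$, this variable has mean zero. It is standard normal whenever either record contains $x_j$. Hence $\Lambda=0$ on $\mathbb I$ and the laws $P_0,P_1$ are unchanged. The same proof applies, and the records are now functions of $\eta$ alone. ∎

### Proof of Proposition 1

Simplicity follows from Lemma 1. For membership, concatenating vectors shows that $\mathcal M_C+\mathcal M_{C'}\subset\mathcal M_{C+C'}$. The node effects and $\zeta_i'\zeta_j$ lie in some $\mathcal M_C$, so it remains to treat one subgraph density.

Index coordinates by ordered $r$-tuples $H$ of distinct nodes. Let $x_i(H)$ indicate that $i\notin H$ and that the pattern holds within $H$ and between $i$ and $H$. Let $y_j(H)$ indicate that $j\notin H$ and that the pattern holds between $j$ and $H$. Divide both vectors by $\sqrt{(n-2)!/(n-2-r)!}$. The density equals $x_i'y_j$, and both squared norms are at most $(n-1)/(n-1-r)\le r+1$. ∎

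### Proof of Proposition 2

*Step 1: A uniform bound.* Fix a Lipschitz $\chi\ge0$ supported in $[-1/2,1/2]^2$ with integral $4$. If $|\xi_e|_\infty\le1/2$, then $V_e+\xi_e$ has density $1/4$ on that square. So the summands of

$$Z(y,\xi,g)=\sum_ey_e\Big\{(\chi g)(V_e+\xi_e)-\tfrac14\int\chi g\Big\}$$

are independent and centered. Let $y,\xi_1,\xi_2$ range over non-random simple sets with $|\xi_{et}|\le1/2$, and let $g$ range over a bounded Lipschitz class on the square.

For fixed $g$, Hoeffding's inequality shows that $Z$ has sub-Gaussian increments with respect to $C$ times the Euclidean distance in $(y,\xi)$. By (T1), $E\sup|Z|\le CN/\sqrt k$. By the bounded-differences inequality, the supremum exceeds its mean by more than $C\sqrt{Nx}$ with probability at most $e^{-x}$.

Take a union bound over a $k^{-1/2}$-net for $g$, using (T4) and $x=Ck+n$. With probability at least $1-e^{-n}$, $|Z|\le CN\tau$ for all $(y,\xi,g)$.

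*Step 2: The instrument.* Let $\xi_t=X_t'\gamma+M_t$ and $\pi=V+\xi$. For a unit vector $c=(c_V,c_X')'$,

$$\Delta W'c=c_V\Delta\pi+u,\qquad u=-c_V\Delta M+\Delta X'(c_X-c_V\gamma).$$

Put $z=u^\perp$. Since $|\gamma|\le L$, we have $\|z\|^2\ge\sigma^2/C$.

If $u_{i\cdot}$ denotes a row sum, the projection of $u$ is $a^+$ with

$$a_i=\frac1{n-2}\Big(u_{i\cdot}-\frac{\sum_lu_{l\cdot}}{2n-2}\Big).$$

Thus $|a|_\infty\le4|u|_\infty$ and $z\in C\mathcal Z$. The function $\chi(F^{-1}(p_1),F^{-1}(p_2))/q(p)$, extended by zero, is bounded and Lipschitz on $\mathbb I$. Hence $\omega=c_1z\chi(\pi)/q$ belongs to $\Omega(p)$ for small $c_1$.

The array $z$ is orthogonal to all additive arrays, including constants. Step 1 therefore gives, uniformly over $|a|_\infty\le L$ and $\lambda\in\mathcal H$,

$$|\langle\omega,q(a^++\lambda(p))\rangle|\le Cc_1\tau,\qquad\langle\omega,q\,\Delta W'c\rangle\ge c_1\langle z,u\rangle-Cc_1\tau.$$

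Since $\langle z,u\rangle=\|z\|^2$, choosing $c_1\le1/C$ finishes the proof. ∎

### Proof of Proposition 3

As in (A.1), $\sum_t\|\hat p_t-p_t\|^2\le C\tau$. Exchangeability makes $\Lambda_e$ vanish on the diagonal, so $|\Lambda_e(p_e)|\le L|\Delta p_e|$. Since $K_e>0$ implies $|\Delta\hat p_e|<h$,

$$\langle K,\Lambda(p)^2\rangle\le C\big(h^2\langle K,1\rangle+\tau\big).$$

Let $u=\Delta W'(\check\beta-\beta)+(\check a-\alpha)^+$. By Lemma 1, $hKu$ lies in a non-random simple set whose constants do not depend on $h$. The least-squares inequality and Lemma 3 give

$$\langle Kd_1d_2,u^2\rangle\le2\langle Ku,v^{(4)}\rangle+2\langle Kd_1d_2u,\Lambda(p)\rangle\le\frac{C\tau}h+\frac12\langle Kd_1d_2,u^2\rangle+2\langle K,\Lambda(p)^2\rangle.$$

The two sample conditions now imply $\rho h|\check\beta-\beta|^2\le C(\tau/h+h^3/\rho)$. Substitute $h=\tau^{1/4}$. ∎

### Proofs of Lemmas

#### Proof of Lemma 1

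(1) By (T3), $\mathsf w(\mathcal M_C)$ is at most a constant times the expected maximum of $4^n$ centered normal variables with variance $N$. So it is at most $C\sqrt{nN}\le CN/\sqrt k$. Additive arrays are covered by $x_i=(a_i,1)'$ and $y_j=(1,a_j)'$. The linear class has width at most $C\sqrt N$.

(2) Apply (T2), comparing with the process $C\sum_{s\le l}\sum_e\mathsf g_{se}x_{se}$ for independent standard normals $\mathsf g_{se}$.

(3) By (T4), there is a $k^{-1/2}$-net of at most $e^{Ck}$ functions. Passing to the net changes the width by at most $N/\sqrt k$. For each function in the net, the supremum has mean at most $CN/\sqrt k$ and is a $C\sqrt N$-Lipschitz function of $\mathsf g$. By Gaussian concentration, maximizing over the net adds at most $C\sqrt{Nk}$. This is at most $CN/\sqrt k$ because $k^2\le nk\le LN$. ∎

#### Proof of Lemma 2

*Step 1: A sequential model.* Give the nodes i.i.d. uniform arrival times $U_1,\dots,U_n$, and let $U_e=\min\{U_i,U_j\}$ for $e=ij$. If $U_e\ge r/k$, define

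$$\hat S_e(D)=\sum_Hw_e(H)\,\phi_{e,H}(D)\,\frac{\mathbf 1\{U_l<U_e\text{ for all }l\in H\}}{U_e^{|H|}}.$$

Otherwise set $\hat S_e(D)=0$. By Assumption 2(2), $\hat S_e(D)$ depends only on dyads $e'$ with $U_{e'}<U_e$. Summing out the dyads in decreasing order of $U_e$ therefore gives, for every realization of the arrival times,

$$\sum_D\prod_ef_e\big(d_e,\hat S_e(D)\big)\le1.\tag{A.4}$$

*Step 2: Accuracy of $\hat S_e$.* Fix $D$, and condition on $U_i,U_j$ with $U_e=u\ge r/k$. The other nodes arrive before $u$ independently with probability $u$. Thus $\hat S_e(D)$ has mean $S_e(D)$.

The normalized indicators for $H$ and $H'$ have the nonnegative covariance

$$u^{-|H\cap H'|}-1=\sum_{\emptyset\ne J\subseteq H\cap H'}(u^{-1}-1)^{|J|}.$$

Summing over $H'$ and using Assumption 2(3),

$$E\big[|\hat S_e-S_e|^2\mid U_i,U_j\big]\le\sum_Hw_e(H)\sum_{\emptyset\ne J\subseteq H}(uk)^{-|J|}\le\Big(1+\frac1{uk}\Big)^r-1\le\frac{2r}{uk}.$$

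*Step 3: Comparison.* Consider $\log f_e(d_e,S_e)-\log f_e(d_e,\hat S_e)$. When $u\ge r/k$, the linear term of its expansion around $S_e$ has conditional mean zero. Its conditional mean is then at most $L_er/(uk)$. When $u<r/k$, the difference is at most $L_e$ because $|S_e|\le1$. The density of $U_e$ is at most $2$, so

$$E\big[\log f_e(d_e,S_e)-\log f_e(d_e,\hat S_e)\big]\le\frac{2rL_e}k+\int_{r/k}^1\frac{2rL_e}{uk}\,du\le4rL_e\tau^2.$$

Sum over $e$ and apply Jensen's inequality:

$$\prod_ef_e\big(d_e,S_e(D)\big)\le\exp\Big(4r\tau^2\sum_eL_e\Big)\,E\prod_ef_e\big(d_e,\hat S_e(D)\big).$$

Now sum over $D$ and use (A.4). ∎

#### Proof of Lemma 3

Fix one of the four residuals and call it $v$. We first show that, for every non-random $x\in\mathbb R^{\mathcal E}$,

$$E\sup_{(D,B)}\exp\Big(\sum_ex_ev_e\Big)\le\exp\big(C|x|^2+CN\tau^2\big).\tag{A.5}$$

The supremum is over equilibria, and is zero if there are none.

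*Step 1: One dyad.* For non-random $o\in\{0,1\}^2$ and $p\in\mathbb I$, let $\Gamma(o,p)$ be the set of values of $\eta_e$ that produce the links $o$ at thresholds $p$. Its probability $P_o(p)$ is one of $q$, $p_1-q$, $p_2-q$ and $1-p_1-p_2+q$.

Let $v_e(o,p)$ be the residual evaluated at $(o,p)$. Set $\bar v(o,p)=v_e(o,p)$ for the first three residuals, and $\bar v=0$ for the fourth. Then $|\bar v|\le1$ and $\sum_oP_o(p)\bar v(o,p)=0$.

Given $\eta_e\in\Gamma(o,p)$, the variable $v_e-\bar v$ has mean zero. It is also sub-Gaussian with a bounded parameter, since $P_o(p)\ge1/L$. Thus

$$E\big[e^{x_e(v_e-\bar v)}\mathbf 1\{\eta_e\in\Gamma(o,p)\}\big]\le P_o(p)e^{Cx_e^2}.$$

Let $\Gamma^+(o,p)$ be the union of $\Gamma(o,p')$ over $|p'-p|_\infty\le k^{-2}$. The added region has probability at most $4k^{-2}$. By the Cauchy–Schwarz inequality, it contributes at most $Ck^{-1}e^{Cx_e^2}$ to the last expectation. Using $P_o(p)\ge1/L$ again,

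$$E\big[e^{x_ev_e(o,p)}\mathbf 1\{\eta_e\in\Gamma^+(o,p)\}\big]\le P_o(p)\exp\big(x_e\bar v(o,p)+Cx_e^2+C/k\big).\tag{A.6}$$

*Step 2: Summing over networks.* Choose a grid of at most $(Ck^2)^{mn}$ points such that rounding $B$ to a grid point $\bar B$ changes every link probability by at most $k^{-2}$. Write $\bar p_e=G_e(S_e(D),\bar B_i,\bar B_j)$.

If $(D,B)$ is an equilibrium, then $\eta_e\in\Gamma^+(d_e,\bar p_e)$ and $|v_e-v_e(d_e,\bar p_e)|\le Ck^{-2}$ for every $e$. The supremum in (A.5) is therefore at most

$$e^{|x|^2+CN/k}\sum_{\bar B}\sum_D\prod_ee^{x_ev_e(d_e,\bar p_e)}\mathbf 1\{\eta_e\in\Gamma^+(d_e,\bar p_e)\}.$$

For fixed $(D,\bar B)$, the $\bar p_e$ are non-random and the factors are independent. By (A.6), the expectation is at most

$$e^{C|x|^2+CN/k}\sum_{\bar B}\sum_D\prod_ef_e\big(d_e,S_e(D)\big),$$

where

$$f_e(o,s)=P_o(p)\exp\big(x_e\bar v(o,p)-x_e^2/2\big)\quad\text{at }p=G_e(s,\bar B_i,\bar B_j).$$

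Hoeffding's lemma gives $\sum_of_e(o,s)\le1$. By Assumption 3, $\log f_e(o,\cdot)$ is $C(1+|x_e|)$-smooth. Lemma 2 bounds the sum over $D$ by $\exp(CN\tau^2+C|x|^2)$. The logarithm of the grid size is at most $Cn\log k\le CN\tau^2$. This proves (A.5).

*Step 3: Chaining.* Apply (A.5) to multiples of $x$ and use Markov's inequality. For every $y>0$,

$$\Pr\Big(\Big|\sum_ex_ev_e\Big|>C|x|\sqrt{N\tau^2+y}\ \text{ at some equilibrium}\Big)\le2e^{-y}.$$

Take the maps $\Pi_j$ from (T1), and let $j_0$ be the least $j$ with $2^j\ge N\tau^2+n$. For each $j\ge j_0$, apply the last bound with $y=4\cdot2^j$ to the vectors $\Pi_{j+1}x-\Pi_jx$, of which there are at most $2^{3\cdot2^j}$. At $j=j_0$, apply it also to the vectors $\Pi_{j_0}x$. The total failure probability is at most $Ce^{-n}$.

Outside that event, for all $x\in\mathcal T$ and all equilibria,

$$\Big|\sum_ex_ev_e\Big|\le C2^{j_0/2}|\Pi_{j_0}x|+C\sum_{j\ge j_0}2^{j/2}|\Pi_{j+1}x-\Pi_jx|\le CN\tau+C\mathsf w(\mathcal T)\le CN\tau.$$

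Here we used $n\le LN\tau^2$ and $|\Pi_{j_0}x|\le C\sqrt N$. No step used that the shocks are identically distributed. ∎

#### Proof of Lemma 4

Write $P_l(E)$ for $P_l(\mathsf X\in E)$.

*Step 1: Reduction.* The map $x_j\mapsto b-x_j$ interchanges $P_0$ and $P_1$. Also, the claim for $E$ is equivalent to the claim for $E^c$ with $P_0$ and $P_1$ interchanged. So we may assume $P_0(E)+P_1(E)\le1$.

By Pinsker's inequality, the two laws of $\mathsf X$ are within $\mu/2$ in total variation. Hence $P_1(E)\le2/3$ if $\mu\le2/3$.

*Step 2: The right side.* Let $\mathsf K$ be the conditional law of $\mathsf X_j'$ given $\mathsf X_j$ under $P_1$. Whatever the value of $\mathsf X_j$, the record $\mathsf X_j'$ equals $(1,0)$ with probability at least $(2/3)^2$. Thus $\mathsf K=\frac49\delta_{(1,0)}+\frac59\tilde{\mathsf K}$ for a Markov kernel $\tilde{\mathsf K}$. For any square-integrable $g$ with mean zero,

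$$\operatorname{Var}(\mathsf Kg)\le\big(\tfrac59\big)^2E\,\tilde{\mathsf K}(g^2)\le\tfrac59E\,\mathsf K(g^2)=\tfrac59Eg^2.$$

So $\mathsf K$ fixes constants and maps mean-zero functions to mean-zero functions with norm at most $3/4$. Its $k$-fold tensor product has the same property. Applying this to the indicator of $E$ gives

$$P_1(\mathsf X\in E\text{ or }\mathsf X'\in E)\ge P_1(E)+\tfrac14P_1(E)\big(1-P_1(E)\big)\ge\tfrac{13}{12}P_1(E).\tag{A.7}$$

*Step 3: The left side.* Let $T$ and $T'$ be $b$ times the sum of the $x_j$ recorded in $\mathsf X$ and in $\mathsf X'$, respectively. The likelihood ratio for $\mathsf X$ satisfies $dP_1/dP_0\ge e^{T-\mu^2/2}$.

Call $\mathsf X$ *typical* if the squares of its recorded values sum to at most $4k$. Under $P_0$, this fails with probability at most $\Pr(\chi_k^2>4k)\le e^{-k/2}$.

Under $P_0$ and given $\mathsf X$, the coordinates of $\mathsf X'$ are independent. A value recorded in $\mathsf X$ is also recorded in $\mathsf X'$ with probability $1/3$. Every other coordinate contributes either zero or a new standard normal variable. For typical $\mathsf X$, the variable $T'-T/3$ is therefore centered and sub-Gaussian, with variance proxy at most $b^2(4k/4+k)=2\mu^2$.

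Set $\kappa=1/50$. Choose $\mu$ so small that $\mu^2\le2\kappa$ and $\exp(-y^2/(9\mu^2))\le\kappa e^{-y-\mu^2/2}$ for all $y\ge\kappa$. For typical $\mathsf X$, the sub-Gaussian tail bound gives

$$P_0(T'<-\kappa\mid\mathsf X)\le\kappa\ \text{ if }T\ge-\kappa,\qquad P_0(T'\le T\mid\mathsf X)\le\tfrac12e^{T-\mu^2/2}\ \text{ if }T<-\kappa.$$

Split $E$ into $E_+=E\cap\{T\ge-\kappa\}$ and $E_-=E\setminus E_+$. By exchangeability,

$$\begin{aligned}P_0(\mathsf X\in E,\mathsf X'\in E)&\le E_0\big[\mathbf 1\{\mathsf X\in E_+\}(1+\mathbf 1\{T'<-\kappa\})\big]+2P_0(\mathsf X\in E_-,\,T'\le T)\\&\le(1+\kappa)P_0(E_+)+P_1(E_-)+2e^{-k/2}\\&\le(1+\kappa)e^{2\kappa}P_1(E)+2e^{-k/2}.\end{aligned}$$

Since $(1+\kappa)e^{2\kappa}<13/12$, the claim follows from (A.7). ∎
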